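# The Rate Cost of Constant Quality in Image and Video Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how many extra bits a lossy coder must spend so that the average distortion is at most $D$ in every position of a sliding window. The source is memoryless on a finite alphabet, the distortion measure is nondegenerate, and lookahead and buffering are unlimited. For every sufficiently spread window, in any dimension, we determine the excess over the rate-distortion function to within one logarithmic factor from the window's power spectrum. For two basic families of windows with $w$ samples, we find the exact order. Squares cost $\Theta(w^{-2/3}\log w)$ per sample. Smooth, positively curved convex windows in dimension $s\ge2$ cost $\Theta(w^{-(s+1)/(2s+1)})$, which is $\Theta(w^{-3/5})$ for discs. The lower bounds apply to all codes.

**Keywords:** rate control, constant quality, minimax distortion, rate-distortion theory, sliding windows, discrepancy

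## 1 Introduction

Hoang, Linzer, and Vitter [1] argue that a video coder should be judged first by its worst part. They minimize the largest distortion of a coding unit, then the second largest, and so on. Their model identifies distortion with a nominal quantization scale, so quality is constant whenever the buffer allows that scale to be held fixed.

The distortion that a coder actually produces fluctuates even at a fixed scale. Moreover, a poor patch is visible whether or not it lines up with the coding units, and quality measures such as SSIM [2] are accordingly computed on sliding windows. This leaves a basic question about the criterion of [1]: over all possible coders, what does it cost to make *every* patch good?

We answer this question for finite memoryless sources. We assume that every source letter has a zero-distortion reproduction, that no reproduction letter is equally far from all source letters, and that $0<D<D_{\max}$. Let $\Delta(K)$ be the extra rate per sample, above the rate-distortion function, needed to keep the distortion at most $D$ in all translates of a window $K$ with $w$ samples. Define $\delta>0$ by

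$$\delta^2=\int\min\{\delta,|\hat K(\omega)|^2\}\,d\omega. \tag{1}$$

We prove that $c\,\delta\le\Delta(K)\le C\delta\log w$ whenever $\delta\log^2w$ is small enough. The constants depend on neither the window nor the dimension. For particular windows we obtain the following.

| Window | Extra rate per sample |
|---|---|
| Square | $\Theta(w^{-2/3}\log w)$ |
| Disc | $\Theta(w^{-3/5})$ |
| Smooth, positively curved convex body, dimension $s\ge2$ | $\Theta(w^{-(s+1)/(2s+1)})$ |
| Cube, dimension $s$ | between orders $w^{-2/3}(\log w)^{(2s-2)/3}$ and $w^{-2/3}(\log w)^{(2s-1)/3}$ |

A guarantee on a fixed partition into blocks of $w$ samples costs only $O(\log w/w)$ [3, 4]. Letting these windows slide is therefore polynomially more expensive, and the exponent depends on their shape. The same bounds describe the least possible worst-window distortion at a given rate, which is the first quantity that a lexicographic criterion minimizes.

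Section 3 sets up the framework. Sections 4, 5, and 6 treat general, curved, and square windows. Section 7 gives the version with a fixed bit budget and discusses limitations.

## 2 Previous Work

In [5] and [1], minimax and lexicographic bit allocation are studied for a given coder and bit-production model. These works do not optimize over codes.

In [3, 4], the redundancy of codes with one distortion constraint per block is analyzed; see [6] for recent refinements. In [7], the block over which fidelity is measured is separated from the block over which coding is done. In [8], one-dimensional sliding-window constraints on channel inputs are treated by enumeration. We know of no published determination of the rate penalty for overlapping windows in images or video.

The contrast between round and rectangular sets is classical in discrepancy theory [9]. It also appears in small-ball estimates for Gaussian fields [10, 11], which suggest our exponents. Those estimates do not give our theorems. Our constraint is one-sided, the coder cannot alter the source, and an arbitrary code can make the distortions dependent in arbitrary ways.

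We borrow several techniques. Lemma 4.1 uses Marton's sequential coupling [12]. Lemma 4.2 is Ball's volume estimate [13]; volume methods for related $L_1$ problems appear in [14]. The feedback algorithm is a form of noise shaping, with the factorization of [15]. Lemma 5.2 is the entropy method of discrepancy theory [16]. Lemma 6.2 adapts the Riesz products of Halász [17] and Temlyakov [18], and the modified Haar functions of Talagrand [11]. An equation of the form (1) also governs kernel regression [19].

## 3 Minimax Framework

### 3.1 Source Model

The source law $P$ has full support on a finite alphabet, and the reproduction alphabet is finite. The distortion measure $d(x,y)\in[0,1]$ is *nondegenerate*, meaning that:

1. $\min_y d(x,y)=0$ for every $x$;
2. $d(\cdot,y)$ is not constant for any $y$.

Hamming distortion and scaled squared error on pixel values are examples. We fix $0<D<D_{\max}=\min_y\mathbb E\,d(X,y)$ and write $R(D)$ for the rate-distortion function. Logarithms are natural. The positive constants $c,C$ may change between occurrences. They depend only on $P,d,D$, and in Sections 5 and 6 also on the shape being dilated.

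### 3.2 Window Constraints

A *window* is a function $K:\mathbb Z^s\to[0,\infty)$ with sum $1$ and a finite support of $w\ge2$ points. Put $\hat K(\omega)=\sum_jK_je^{-\mathrm i j\cdot\omega}$. Unless stated otherwise, integrals use the uniform probability measure on $[-\pi,\pi]^s$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

The samples $X_i$ are independent with law $P$, indexed by the torus $(\mathbb Z/n\mathbb Z)^s$ of $N=n^s$ sites. For a reproduction $Y$, let $d_i=d(X_i,Y_i)$.

**Definition 3.1** A code $Y=f(X)$ is *legal* if $(K*d)_i\le D$ for every site $i$ and every value of $X$. Define

$$R_K(D)=\lim_{n\to\infty}\frac1N\min_{f\text{ legal}}H(f(X)),\qquad \Delta(K)=R_K(D)-R(D).$$

To see that the limit exists, modify a code so that it has zero distortion within one window diameter of the faces of its cube. This costs $o(1)$ per sample. Copies of the modified code then tile any much larger torus, with the leftover strip coded at zero distortion. The same argument shows that wrap-around does not affect the limit.

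**Definition 3.2** The *spectral level* $\delta=\delta(K)$ is the positive solution of (1).

The solution is unique because $t^{-2}\int\min\{t,|\hat K|^2\}$ is strictly decreasing in $t$. Since $|\hat K|\le1$, Parseval's identity gives $1/w\le|K|^2\le\delta\le|K|$.

### 3.3 Test Channels

We use the standard parametric description of $R(D)$ [20]. There are $\lambda>0$ and an output law $Q$ such that, with $\alpha(x)^{-1}=\sum_yQ(y)e^{-\lambda d(x,y)}$, the channel

$$V_0(y|x)=\alpha(x)Q(y)e^{-\lambda d(x,y)}$$

has mean distortion $D$. Moreover, $R(D)=\mathbb E\log\alpha(X)-\lambda D$, and $\sum_xP(x)\alpha(x)e^{-\lambda d(x,y)}\le1$ for every $y$. Let $W_y$ be the probability law proportional to $P(x)\alpha(x)e^{-\lambda d(x,y)}$.

Under $V_0$, put $\mu(x)=\mathbb E[d\mid X=x]$ and $\kappa=\mathbb E\operatorname{Var}(d\mid X)$. If $\kappa$ were $0$, each $y$ in the support of $Q$ would satisfy $\mathbb E\,d(X,y)=D<D_{\max}$. Hence $\kappa>0$. For $|\theta|\le\theta_0=\kappa/2$, define

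$$V_\theta(y|x)=V_0(y|x)\Bigl(1+\theta\,\frac{d(x,y)-\mu(x)}{\kappa}\Bigr).$$

The parameter $\theta$ acts as an offset to the quantization scale. Given $x$, the mean distortion is $\mu(x)+\theta v(x)$, where $v(x)=\operatorname{Var}(d\mid X=x)/\kappa$ has mean $1$. Also $\chi^2(V_\theta(\cdot|x)\,\|\,V_0(\cdot|x))\le C\theta^2$.

For any channel from the field $X$ to the field $Y$, put $D_Y=N^{-1}\sum_i\mathbb E\,d_i$ and

$$\mathcal D_b=\mathbb E\,\mathrm{KL}\bigl(P_{X|Y}\,\|\,{\textstyle\bigotimes_i} W_{Y_i}\bigr),\qquad \mathcal D_f=\mathbb E\,\mathrm{KL}\bigl(P_{Y|X}\,\|\,{\textstyle\bigotimes_i} V_0(\cdot|X_i)\bigr).$$

**Lemma 3.1** *Every channel satisfies*

$$\mathcal D_b\le I(X;Y)-NR(D)-\lambda N(D-D_Y)\le\mathcal D_f.$$

**Proof:** For the left side, substitute $P(x)\le W_y(x)e^{\lambda d(x,y)}/\alpha(x)$ in $I(X;Y)=\mathbb E\log(P_{X|Y}/P^{\otimes N})$. For the right side, substitute the definition of $V_0$ in $I(X;Y)\le\mathbb E\log(P_{Y|X}/Q^{\otimes N})$. □

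The next lemma turns a channel with rare violations into a legal code.

**Lemma 3.2** *Suppose that for arbitrarily large $n$ there is a channel with $\mathcal D_f/N+\lambda(D-D_Y)\le r$, for which the expected fraction of sites with $(K*d)_i>D$ is at most $w^{-3}+o(1)$. Then $\Delta(K)\le r+C/w$.*

**Proof:** Replace every sample in a violating window by a zero-distortion letter. The result $Y'$ meets all the constraints. The expected fraction of replaced sites is at most $w^{-2}+o(1)$. Describe the repair by one symbol per site, either a blank or the new letter. By concavity, this description has entropy at most $CN/w$ for large $n$. Thus $I(X;Y')\le I(X;Y)+CN/w$.

The strong functional representation lemma [21] provides a variable $Z$, independent of $X$, such that $Y'$ is a function of $(X,Z)$ and

$$H(Y'|Z)\le I(X;Y')+\log(I(X;Y')+1)+O(1).$$

Almost every value of $Z$ defines a legal code. Choose one whose entropy is at most the average, and apply Lemma 3.1. □

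We say that a variable $Z$ has *scale* $\sigma$ if $\mathbb Ee^{tZ}\le e^{t^2\sigma^2/2}$ for all real $t$. Then $\Pr(|Z|>t)\le2e^{-t^2/2\sigma^2}$. By Azuma's inequality, a sum $\sum a_j\xi_j$ of martingale differences with $|\xi_j|\le1$ has scale $|a|$. By Jensen's inequality, a conditional expectation of $Z$ has the same scale as $Z$.

## 4 General Windows: Analysis and Algorithm

We begin with the intuition behind (1). Removing one Fourier coefficient of the distortion field costs roughly a constant number of bits. It pays to remove the frequencies that the window passes strongly. The remaining frequencies make the window averages fluctuate, and the coder must aim below $D$ by the size of this fluctuation. Equation (1) balances the two costs.

### 4.1 Analysis

The first lemma eliminates both the source and the code. It shows that any efficient legal code gives a low-energy way to push filtered random signs below a low ceiling.

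**Lemma 4.1** *Let $\Delta'>\Delta(K)$, let $n$ be large, and let $\varepsilon$ be uniform on $\{-1,1\}^N$. There is a function $u=u(\varepsilon)\in\mathbb R^N$ such that, for all $i$,*

$$\mathbb Eu_i=0,\qquad \mathbb Eu_i^2\le C\Delta',\qquad (K*(\varepsilon+u))_i\le C\Delta'\ \text{ for every }\varepsilon.$$

**Proof:** Take a legal code with $H(Y)\le N(R(D)+\Delta')$. Averaging the constraints gives $D_Y\le D$. By Lemma 3.1,

$$\mathcal D_b\le N\Delta',\qquad D-D_Y\le\Delta'/\lambda. \tag{2}$$

Let $m_y$ and $\sigma_y^2$ be the mean and variance of $d(\cdot,y)$ under $W_y$. Nondegeneracy gives $\gamma=\min_y\sigma_y^2>0$.

Given $Y$, generate the samples $X_i$ one at a time. At step $i$, couple $X_i$ maximally with a letter $X_i'$ of law $W_{Y_i}$. Let $t_i$ be the probability that they differ, given $Y$ and the earlier steps. Pinsker's inequality and the chain rule give $\sum_i\mathbb Et_i^2\le\mathcal D_b/2$. Complete the step by drawing a sign $\varepsilon_i$ with conditional mean

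$$\gamma\,\bigl(d(X_i',Y_i)-m_{Y_i}\bigr)/\sigma_{Y_i}^2\in[-1,1].$$

Given $Y$ and the earlier steps, $\varepsilon_i$ is uniform. If we also condition on $\varepsilon_i$, then $d(X_i',Y_i)$ has mean $m_{Y_i}+\gamma\varepsilon_i$, and $X_i\ne X_i'$ has probability at most $2t_i$. Conditioning on the later signs changes neither fact. The vector $\varepsilon$ is uniform and independent of $Y$. Therefore

$$\eta_i(\varepsilon):=\mathbb E[d_i\mid\varepsilon]=\mathbb E\,m_{Y_i}+\gamma\varepsilon_i+r_i(\varepsilon),\qquad |r_i|\le2\,\mathbb E[t_i\mid\varepsilon].$$

In particular, $\mathbb E|r|^2\le2N\Delta'$. Since the constraints are linear, $K*\eta\le D$.

Replace $\eta(\varepsilon)$ by the average of $\tau^{-1}\eta(\tau\varepsilon)$ over all translations $\tau$ of the torus. This preserves the constraint and the term $\gamma\varepsilon$. It does not increase $\mathbb E|r|^2$, and it makes the coordinates identically distributed. Now set $u=(r-\mathbb Er)/\gamma$. Then $\eta=D_Y+\gamma(\varepsilon+u)$, and (2) completes the proof. □

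We also need a covering estimate.

**Lemma 4.2** *Let $E\subset\mathbb R^N$ be a translation-invariant subspace of dimension $k\ge1$. The set $\mathcal C=\{z\in E:\|z\|_1\le r\sqrt N\}$ can be covered by at most $(3e)^k$ Euclidean balls in $E$ of radius $r$.*

**Proof:** The orthogonal projection $\pi_E$ has constant diagonal $\nu=k/N$. Thus the unit vectors $e_i'=\pi_Ee_i/\sqrt\nu$ satisfy $\sum_i\nu\,e_i'\otimes e_i'=\mathrm{Id}_E$. For such vectors, the geometric Brascamp–Lieb inequality [13] states that

$$\int_E\prod_if(\langle z,e_i'\rangle)^\nu\,dz\le\Bigl(\int_{\mathbb R}f\Bigr)^k\qquad(f\ge0).$$

Taking $f(t)=e^{-\sqrt k|t|/r}$ gives $\operatorname{vol}\mathcal C\le(2er/\sqrt k)^k$. The ball of radius $r$ lies in $\mathcal C$ and has volume at least $(2r/\sqrt k)^k$. The balls of radius $r/2$ around a maximal $r$-separated subset of $\mathcal C$ have disjoint interiors and lie in $\frac32\mathcal C$. Comparing volumes gives the bound. □

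**Lemma 4.3** *There is a constant $\rho>0$ such that $\delta\le\rho$ implies $\Delta(K)\ge\rho^2\delta$.*

**Proof:** Suppose that $\delta\le\rho\le1/4$ and $\Delta(K)<\rho^2\delta$. Let $T$ be convolution with $K$. Apply Lemma 4.1 with $\Delta'=\rho^2\delta$, and put $Z=T(\varepsilon+u)$. Each $Z_i$ has mean zero and is at most $C\Delta'$, so

$$\mathbb E\|Z\|_1\le C\rho\delta N,\qquad \mathbb E|u|^2\le C\rho^2\delta N. \tag{3}$$

Let $E$ be the real subspace spanned by the torus frequencies with $|\hat K|^2\ge\delta$, and let $k=\dim E$. The inverse of $T$ on $E$ has norm at most $\delta^{-1/2}$. The operator $S=T\pi_{E^\perp}$ satisfies

$$\|Sz\|_1\le\sqrt{\delta N}\,|z|. \tag{4}$$

The rows of $S$ have a common Euclidean norm $\sigma$. Convergence of Riemann sums in (1) gives

$$\delta k/N+\sigma^2\to\delta^2\qquad(n\to\infty). \tag{5}$$

We consider two cases, separated by a small absolute constant $c_1\le1/8$.

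**Case 1: $k\le c_1\delta N$.** For large $n$, (5) gives $\frac34\delta^2\le\sigma^2\le4\delta^2$. Khintchine's inequality yields $\delta N/2\le\mathbb E\|S\varepsilon\|_1\le2\delta N$. By symmetry and convexity, $\mathbb E\|S\varepsilon-z\|_1\ge\delta N/2$ for each fixed $z$.

Talagrand's concentration inequality [22] says that a convex $1$-Lipschitz function of $\varepsilon$ deviates from its mean by $t$ with probability at most $Ce^{-ct^2}$, with absolute constants. By (4),

$$\Pr(\|S\varepsilon-z\|_1\le\delta N/4)\le Ce^{-c\delta N}.$$

On the other hand, $Z-S\varepsilon-Su\in E$. By (3) and (4), the expected $\ell_1$ distance from $S\varepsilon$ to $E$ is at most $C\rho\delta N$. For small $\rho$, with probability at least $1/2$, this distance is at most $\delta N/8$ and also $\|S\varepsilon\|_1\le8\delta N$.

The $\ell_1$ ball of radius $9\delta N$ in $E$ has a $(\delta N/8)$-net of at most $145^k$ points. A union bound gives $1/2\le C\,145^{c_1\delta N}e^{-c\delta N}$. Fix $c_1$ so small that this fails for large $n$.

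**Case 2: $k>c_1\delta N$.** Write $\varepsilon_i=\operatorname{sign}G_i$ for a standard Gaussian vector $G$, and let $g=\pi_EG$. Each $g_i$ has variance $\nu=k/N\le2\delta$. The variable $G_i-g_i$ is independent of $g$ and has variance $1-\nu$. Hence

$$\mathbb E[\varepsilon_i\mid g]=ag_i+O(|g_i|^3),\qquad a=\sqrt{2/(\pi(1-\nu))}.$$

It follows that $\mathbb E[Z\mid g]=aT(g+u')$, where

$$\mathbb E|u'|^2\le C(\rho^2\delta+\nu^3)N\le C\rho^2\delta N.$$

By (3) and (4), the vector $z=T(g+\pi_Eu')\in E$ has $\mathbb E\|z\|_1\le C\rho\delta N$. Take $r=C\rho\delta\sqrt N$ with $C$ large enough. With probability at least $1/2$, both $\|z\|_1\le r\sqrt N$ and $|u'|\le r/\sqrt\delta$ hold. By Lemma 4.2, $g=T^{-1}z-\pi_Eu'$ then lies within $2r/\sqrt\delta$ of one of at most $(3e)^k$ fixed points.

A ball of radius $t$ in $E$ has Gaussian measure at most $(Ct/\sqrt k)^k$. Therefore $1/2\le(C\rho/\sqrt{c_1})^k$, which is false for small $\rho$. □

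### 4.2 Feedback Algorithm

For $0<\tau\le1$, put

$$\Psi=\Psi(\tau)=\int\log\bigl(1+|\hat K|^2/\tau\bigr).$$

The function $-\log(1+|\hat K|^2/\tau)$ is smooth and even, so its Fourier coefficients $\gamma_j$ are real, even, and absolutely summable. Order $\mathbb Z^s$ lexicographically, and define a filter $a$ by

$$\hat a(\omega)=\exp\sum_{j\succ0}\gamma_je^{-\mathrm ij\cdot\omega}.$$

Then $a_0=1$, $a_j=0$ for $j\prec0$, and $|\hat a|^2=e^\Psi/(1+|\hat K|^2/\tau)$. If $\Psi\le1$, Parseval's identity and the inequality $t/(1+t)\le\log(1+t)$ give

$$\sum_{j\succ0}a_j^2\le e^\Psi-1\le2\Psi,\qquad |K*a|^2\le e\tau\Psi. \tag{6}$$

Fix a margin $b$. Visit the sites of $\{1,\dots,n\}^s$ in order, taking $\xi=0$ outside this cube. At site $i$:

1. Compute $\tilde\theta_i=-b+\sum_{j\succ0}a_j\xi_{i-j}$.
2. If $|\tilde\theta_i|\le\theta_0$, set $\theta_i=\tilde\theta_i$. Otherwise set $\theta_i=0$ and call the site *saturated*.
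3. Draw $Y_i$ from $V_{\theta_i}(\cdot|X_i)$, and set $\xi_i=d_i-D-\theta_i$.

**Lemma 4.4** *If $0<\tau\le1$ and $\Psi\log w$ is below a sufficiently small constant, then*

$$\Delta(K)\le C\bigl(\Psi+\sqrt{\tau\Psi\log w}\bigr).$$

**Proof:** Take $b=C_1\sqrt{\tau\Psi\log w}$ with $C_1$ large. The hypothesis ensures $b\le\theta_0/2$. The $\xi_i$ are martingale differences bounded by $1$. By (6) and the hypothesis, each site is saturated with probability at most $w^{-5}$.

Consider a window that does not wrap around. If it contains no saturated site, then

$$(K*d)_i=D-b+(K*a*\xi)_i.$$

By (6), the last term exceeds $b$ with probability at most $w^{-4}$. So the window is violated with probability at most $2w^{-4}\le w^{-3}$. The windows that wrap around form a fraction $o(1)$.

The chain rule gives $\mathcal D_f\le C\sum_i\mathbb E\theta_i^2\le CN(b^2+2\Psi)$. Since $\mathbb E\tilde\theta_i=-b$, Cauchy–Schwarz gives $D-D_Y\le b+C/w$. Finally, $\Psi\ge|K|^2\log2\ge(\log2)/w$. Lemma 3.2 now gives the result. □

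We can now state the main result of this section.

**Theorem 4.1** *For a source as in Section 3.1, there are constants $c_0,c,C>0$ such that every window, in any dimension, with $\delta(K)\log^2w\le c_0$ satisfies*

$$c\,\delta(K)\le\Delta(K)\le C\,\delta(K)\log w.$$

**Proof:** The lower bound is Lemma 4.3. Since $\delta\ge1/w$, we have

$$\Psi(\delta)\le C\log w\int\min\{1,|\hat K|^2/\delta\}=C\delta\log w.$$

Apply Lemma 4.4 with $\tau=\delta$. □

The hypothesis holds for the uniform window on any sufficiently large set, because then $\delta\le w^{-1/2}$.

## 5 Curved Windows: Analysis and Algorithm

Fix a convex body $\Omega\subset\mathbb R^s$ with $s\ge2$. Let $K$ be uniform on $L\Omega\cap\mathbb Z^s$, so that $w\asymp L^s$ as $L\to\infty$. Put

$$\beta=w^{-(s+1)/(2s+1)},\qquad \ell=\beta^{-1/s}.$$

Then

$$\ell/(Lw)\asymp\beta^2,\qquad \ell/L\asymp w^{-1/(2s+1)}. \tag{7}$$

Intuitively, moving the window a distance $\ell$ changes its average distortion by about $\beta$. Controlling one number in each cell of side $\ell$ also costs about $\beta$ per sample.

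### 5.1 Analysis

**Lemma 5.1** *If $\partial\Omega$ is $C^\infty$ with everywhere positive Gaussian curvature, then $\delta(K)\ge c\beta$ for large $L$.*

**Proof:** In this proof, integrals use Lebesgue measure. Let $f=w^{-1}\mathbf 1_{L\Omega}$ on $\mathbb R^s$. The classical decay estimate for such bodies [23] gives

$$|\hat f(\omega)|^2\le C(L|\omega|)^{-(s+1)}. \tag{8}$$

Fix $z$ with $|z|=\ell$. The symmetric difference of $L\Omega$ and $L\Omega+z$ has volume at least $c\ell L^{s-1}$. By Plancherel's theorem and (7),

$$\int_{\mathbb R^s}|e^{\mathrm iz\cdot\omega}-1|^2|\hat f(\omega)|^2\,d\omega\ge c\beta^2.$$

By (8), the region $|\omega|\le a/\ell$ contributes at most $Ca\beta^2$, and the region outside $[-\pi,\pi]^s$ contributes $O(L^{-s-1})=o(\beta^2)$. Fix $a$ small. On the remaining region, $|\hat f|^2\le C(\ell/L)^{s+1}\le C\beta$. Therefore

$$\int_{[-\pi,\pi]^s}\min\{\beta,|\hat f|^2\}\ge c\beta^2.$$

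Extend $K$ to a function $\tilde K$ that is constant on the unit cubes centered at lattice points. Its Fourier transform is at most $|\hat K|$ in modulus, and $\int|\tilde K-f|^2=O(1/(Lw))=o(\beta^2)$. The map $t\mapsto\min\{\sqrt\beta,|t|\}$ is $1$-Lipschitz, so the last display also holds for $\hat K$.

Thus the average of $\min\{\beta,|\hat K|^2\}$ is at least $c_2\beta^2$ for some constant $c_2\le1$. The average of $\min\{c_2\beta,|\hat K|^2\}$ is then at least $(c_2\beta)^2$, so $\delta\ge c_2\beta$. □

The feedback algorithm loses a logarithmic factor because it protects each window by a tail bound. To remove the loss, we first show that all window averages of a trial encoding can be described cheaply.

**Lemma 5.2** *Let $\Omega$ be any convex body. Let the $\xi_i$ be independent, centered, and bounded by $1$, and put $F=K*\xi$. Suppose $2^J$ divides $n$, where $L\le2^J<2L$. There is a function $M$ of $\xi$ such that*

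$$H(M)\le C\beta N,\qquad \max_i|F_i-\mathbb E[F_i\mid M]|\le C\beta.$$

**Proof:** For $1\le r=O(L)$, there are $O(rL^{s-1})$ lattice points within distance $r$ of $\partial(L\Omega)$. Hence $F_i-F_{i+z}$ has scale $C\sqrt{|z|/(Lw)}$.

Let $p_j(i)$ be obtained by rounding each coordinate of $i$ down to a multiple of $2^j$. Then

$$F_i=F_{p_J(i)}+\sum_{j<J}\bigl(F_{p_j(i)}-F_{p_{j+1}(i)}\bigr).$$

Put $r_j=2^j/\ell$. At level $j$, including $j=J$, there are $N2^{-js}=N\beta r_j^{-s}$ distinct terms. Each has scale $C\beta r_j^{1/2}$. Round each to the nearest multiple of

$$q_j=\beta\min\{r_j,1/r_j\}^{1/4},$$

and let $M$ list the resulting integers. Since $\sum_jq_j\le C\beta$, the list determines every $F_i$ to within $C\beta$. This proves the second assertion.

An integer variable $Z$ has entropy at most $C\sqrt{\mathbb E|Z|}$, by comparison with a geometric law. Our integers have mean absolute value at most $Cr_j^{3/4}$ when $r_j\ge1$, and at most $C\exp(-cr_j^{-1/2})$ when $r_j<1$. Consequently,

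$$H(M)\le CN\beta\Bigl(\sum_{r_j\ge1}r_j^{3/8-s}+\sum_{r_j<1}r_j^{-s}e^{-cr_j^{-1/2}}\Bigr)\le CN\beta.\qquad\square$$

### 5.2 Two-Pass Algorithm

Set

$$h=\lfloor\ell/\log^2w\rfloor,\qquad t=h^{-s/2}\log w,\qquad p=w^{-1/4},\qquad b=C_1\beta,$$

where $C_1$ is a large constant. Take $n$ divisible by $2^Jh$, and partition the torus into cubic blocks of side $h$. Let $\mathcal A$ replace a field by its average on each block. Write $v_i=v(X_i)$.

1. Draw trial letters $Y_i^\circ$ independently from $V_0(\cdot|X_i)$. Let $d_i^\circ$ be their distortions, and put $\xi=d^\circ-D$.
2. Compute $M$ as in Lemma 5.2, and put $u=-b-\mathbb E[\mathcal A\xi\mid M]$.
3. On each block where $|u_i|\le t$ and $(\mathcal Av)_i\ge1/2$, set $\theta_i=u_i/(\mathcal Av)_i$. Call the other blocks *exceptional*, and set $\theta_i=0$ there.
4. Independently at each site, keep $Y_i^\circ$ with probability $1-p$. Otherwise redraw it from $V_{\theta_i/p}(\cdot|X_i)$.

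Step 4 is well defined for large $w$, because $|\theta_i|\le2t=O(\sqrt\beta\log^{s+1}w)=o(p)$.

**Lemma 5.3** *For every convex body in dimension $s\ge2$, we have $\Delta(K)\le C\beta$ for large $L$.*

**Proof:** We check the hypotheses of Lemma 3.2.

*Divergence.* The pair $(X,M)$ determines $\theta$. Given this pair, Step 4 is a fixed channel that maps $\pi_0=\bigotimes_iV_0(\cdot|X_i)$ to $\pi_\theta=\bigotimes_iV_{\theta_i}(\cdot|X_i)$. By data processing,

$$\mathbb E\,\mathrm{KL}(P_{Y|X,M}\|\pi_\theta)\le\mathbb E\,\mathrm{KL}(P_{Y^\circ|X,M}\|\pi_0)=I(Y^\circ;M\mid X)\le H(M).$$

For any law $\pi$, the variational formula for relative entropy gives

$$\mathrm{KL}(\pi\|\pi_0)\le2\,\mathrm{KL}(\pi\|\pi_\theta)+\log(1+\chi^2(\pi_\theta\|\pi_0)).$$

The last term is at most $C|\theta|^2$. By convexity, $\mathcal D_f\le2H(M)+C\,\mathbb E|\theta|^2$. Pinsker's inequality and the independence of the $\xi_i$ give

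$$\sum_i\mathbb E\bigl(\mathbb E[\xi_i\mid M]\bigr)^2\le\tfrac12\sum_iI(\xi_i;M)\le\tfrac12H(M).$$

Hence $\mathbb E|\theta|^2\le4\,\mathbb E|u|^2\le4Nb^2+2H(M)$, and so $\mathcal D_f\le C\beta N$.

*Window constraints.* Fix one window. Each bound below fails with probability at most $Ce^{-c\log^2w}$, and we use $O(w)$ of them.

For each block that meets the window, $\mathbb E[\mathcal A\xi\mid M]$ has scale $h^{-s/2}$ there. The sums of $v_i-1$ over the block, and over its intersection with the window, have scale $Ch^{s/2}$. Since $b=o(t)$, we may assume that none of these blocks is exceptional and that all these sums are at most $th^s$ in modulus.

Given the first pass, $d_i$ has mean $(1-p)d_i^\circ+p\mu(X_i)+\theta_iv_i$. Let $\zeta_i$ be its deviation from that mean. At our window,

$$\begin{aligned}K*d-D={}&-b+\bigl(F-\mathbb E[F\mid M]\bigr)+\mathbb E[K*(\xi-\mathcal A\xi)\mid M]\\&+K*\bigl(\theta(v-\mathcal Av)\bigr)+p\,K*(\mu(X)-d^\circ)+K*\zeta.\end{aligned}$$

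We bound the five terms after $-b$ in order.

1. The first is at most $C\beta$, by Lemma 5.2.
2. Only blocks cut by the window boundary contribute to $K*(\xi-\mathcal A\xi)$. The second term therefore has scale $C\sqrt{h/(Lw)}\le C\beta/\log w$, and we may assume it is at most $\beta$.
3. Since $\theta$ is constant on blocks, only the $O((L/h)^{s-1})$ cut blocks contribute to the third. Each contributes at most $4t^2h^s/w$. The total is $O(t^2h/L)=o(\beta)$ by (7).
4. The fourth has scale $p/\sqrt w$, so we may assume it is at most $w^{-3/4}\log w$.
5. Given the first pass, the $\zeta_i$ are independent and bounded by $1$, with variance at most $p$. By Bernstein's inequality, we may assume the fifth is at most $w^{-5/8}\log w$.

Since $s\ge2$, we have $\beta\ge w^{-3/5}$, so the last two bounds are $o(\beta)$. For large $C_1$, the window is thus violated with probability at most $w^{-3}$.

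*Mean distortion.* We have $\mathbb Eu_i=-b$, and $\mathcal A(\theta v)=u$ outside the exceptional blocks. Hence $D-D_Y=b+O(w^{-3})$.

Lemma 3.2 now gives $\Delta(K)\le C\beta$. □

Lemmas 4.3, 5.1, and 5.3 together give the main result of this section.

**Theorem 5.1** *Let the source be as in Section 3.1. Let $s\ge2$, and let $\Omega\subset\mathbb R^s$ be a convex body whose boundary is $C^\infty$ with everywhere positive Gaussian curvature. As $L\to\infty$, the uniform window on $L\Omega\cap\mathbb Z^s$ satisfies*

$$\Delta(K)=\Theta\bigl(w^{-(s+1)/(2s+1)}\bigr).$$

## 6 Square Windows

Now let $K$ be uniform on $\{0,\dots,L-1\}^s$, so that $w=L^s$. We first record what Section 4 gives.

**Lemma 6.1** *For fixed $s\ge1$ and large $L$,*

$$c\,w^{-2/3}(\log w)^{(2s-2)/3}\le\Delta(K)\le C\,w^{-2/3}(\log w)^{(2s-1)/3}.$$

**Proof:** The modulus $|\hat K|$ is the product of the factors $|\sin(L\omega_j/2)|/(L|\sin(\omega_j/2)|)$. Each factor is at most $\min\{1,\pi/(L|\omega_j|)\}$. It is at least $1/(L|\omega_j|)$ on a fixed proportion of each dyadic band between $2\pi/L$ and $\pi$. Summing over products of bands shows that $\{|\hat K|>r\}$ has measure at most $C(\log w)^{s-1}/(wr)$ for all $r>0$. It has measure at least $c(\log w)^{s-1}/(wr)$ when $r=w^{-1/3+o(1)}$.

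The second estimate gives $\delta\ge c((\log w)^{s-1}/w)^{2/3}$, and Lemma 4.3 proves the lower bound. The first gives

$$\Psi(\tau)\le\int_0^\infty\frac{C(\log w)^{s-1}}{wr}\cdot\frac{2r}{\tau+r^2}\,dr\le\frac{C(\log w)^{s-1}}{w\sqrt\tau}.$$

Apply Lemma 4.4 with $\tau=((\log w)^{s-2}/w)^{2/3}$. □

For $s=2$, the upper bound is the correct one. Fluctuations on rectangles of equal area and about $\log w$ different shapes can all point upward at the same site. A test function concentrated on such sites detects this.

**Lemma 6.2** *For $s=2$ and large $L$, we have $\Delta(K)\ge c\,w^{-2/3}\log w$.*

**Proof:** Let $B$ be a large constant multiple of $8$. Put

$$m=\lfloor\tfrac16\log_Bw\rfloor,\qquad q=8\lceil w^{1/3}B^{-m/2}\rceil,\qquad A=q^2B^m\asymp w^{2/3}.$$

Fix a square $\Lambda$ of side $qB^m\le16w^{5/12}\le L$. For $0\le j\le j'\le m$, let $\mathcal G_{j,j'}$ be its partition into rectangles of size $qB^j\times qB^{m-j'}$. These have area $AB^{-(j'-j)}$.

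*Test functions.* For a side $I$ of such a rectangle, let $\phi_I$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on the successive eighths of $I$, and $0$ elsewhere. This function is orthogonal to polynomials of degree at most two. Its tail sum $\Phi_I(i)=\sum_{i'\ge i}\phi_I(i')$ is therefore supported in $I$ and orthogonal to affine functions. Also $|\Phi_I|^2\asymp|I|^3$.

If $I\subsetneq I'$ are two such sides, then $\phi_{I'}$ is constant on $I$, and $\Phi_{I'}$ is affine on $I$. Thus distinct $\Phi_I$ are orthogonal.

For a rectangle $\Gamma=I\times I'$, let $\phi_\Gamma=\phi_I\otimes\phi_{I'}$. Let $U$ be the adjoint of convolution with $wK$. Then $U\phi_\Gamma$ is a signed sum of four copies of $\Phi_I\otimes\Phi_{I'}$, translated by the vectors in $\{0,-L\}^2$. The four corresponding translates of $\Lambda$ are disjoint. Hence the vectors $U\phi_\Gamma$ are pairwise orthogonal, and $|U\phi_\Gamma|^2\asymp|\Gamma|^3$ with absolute constants.

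*The product.* Take $\varepsilon$ and $u$ from Lemma 4.1, with any $\Delta'>\Delta(K)$. Using the convention $\operatorname{sign}0=1$, define

$$f_j=\sum_{\Gamma\in\mathcal G_{j,j}}\operatorname{sign}\langle\varepsilon,U\phi_\Gamma\rangle\,\phi_\Gamma,\qquad \Pi=\mathbf 1_\Lambda\prod_{j=0}^m(1+f_j)\ge0.$$

Consider a product of distinct $f$'s with least index $j$ and greatest index $j'$. On each $\Gamma\in\mathcal G_{j,j'}$, only $f_j$ varies horizontally and only $f_{j'}$ varies vertically. The product therefore equals $\pm\phi_\Gamma$ there. It follows that

$$\Pi=\mathbf 1_\Lambda+\Pi',\qquad \Pi'=\sum_\Gamma c_\Gamma\phi_\Gamma.$$

Here $c_\Gamma$ is the chosen sign for $\Gamma\in\mathcal G_{j,j}$, and $|c_\Gamma|\le2^t$ for $\Gamma\in\mathcal G_{j,j+t}$. In particular, $\sum_i\Pi_i=|\Lambda|$.

Multiply the constraint of Lemma 4.1 by $w\Pi_i$, sum over $i$, and take expectations. The term $\mathbf 1_\Lambda$ contributes zero on the left, because $\varepsilon+u$ is centered. Thus

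$$\mathbb E\langle\varepsilon,U\Pi'\rangle+\mathbb E\langle u,U\Pi'\rangle\le Cw\Delta'|\Lambda|. \tag{9}$$

*The two terms.* Khintchine's inequality gives $\mathbb E|\langle\varepsilon,U\phi_\Gamma\rangle|\asymp|\Gamma|^{3/2}$. With absolute constants,

$$\mathbb E\langle\varepsilon,U\Pi'\rangle\ge(m+1)|\Lambda|\sqrt A\,\Bigl(c-C\sum_{t\ge1}2^tB^{-t/2}\Bigr).$$

Fix $B$ so large that the last factor is at least $c/2$. By orthogonality,

$$|U\Pi'|^2\le C(m+1)|\Lambda|A^2\sum_{t\ge0}4^tB^{-2t}\le Cm|\Lambda|A^2.$$

The vector $U\Pi'$ is supported in a fixed set of $4|\Lambda|$ sites. Cauchy–Schwarz gives $\mathbb E|\langle u,U\Pi'\rangle|\le C|\Lambda|A\sqrt{m\Delta'}$. Substituting in (9), we obtain

$$m\sqrt A\le C\bigl(w\Delta'+A\sqrt{m\Delta'}\bigr).$$

Whichever term on the right is larger, it follows that $\Delta'\ge c\,m\,w^{-2/3}$. □

Lemmas 6.1 and 6.2 give the main result of this section.

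**Theorem 6.1** *For a source as in Section 3.1, the uniform $L\times L$ window with $w=L^2\to\infty$ satisfies*

$$\Delta(K)=\Theta\bigl(w^{-2/3}\log w\bigr).$$

## 7 Extensions and Discussion

### 7.1 A Fixed Bit Budget

The criterion of [1] fixes the rate and minimizes the largest distortion. The corresponding quantity here is

$$D_K=\inf\{D':R_K(D')\le R(D)\}.$$

**Corollary 7.1** *Theorems 4.1, 5.1, and 6.1 and Lemma 6.1 remain true, with different constants, when $\Delta(K)$ is replaced by $D_K-D$.*

**Proof:** We have $D_K\ge D$, since $R_K\ge R$ and $R$ is strictly decreasing on $(0,D_{\max})$. Suppose that $R_K(D+x)\le R(D)$. Lemma 3.1 gives codes, legal at level $D+x$, with

$$\mathcal D_b/N+\lambda(D+x-D_Y)\le\lambda x+o(1).$$

The proof of Lemma 4.1 then applies with any $\Delta'>\lambda x$. Our lower bounds use the code only through that lemma, so they all hold for $\lambda x$.

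For the upper bounds, replace $b$ by $b-x$ in either algorithm, and repair the windows that exceed $D+x$. If $r$ was the upper bound proved for $\Delta(K)$, the same estimates give

$$R_K(D+x)\le R(D)+Cr-\lambda x+Cx^2.$$

Choose $x$ to be a sufficiently large constant multiple of $r$. The conditions on the margin, $|b-x|\le\theta_0/2$ and $|b-x|=o(t)$ respectively, still hold for small $c_0$ or large $L$. The right side is then at most $R(D)$. □

### 7.2 Discussion

The lower bounds hold for every code, so they remain valid under the buffer constraints of [1] and under any limit on lookahead. The upper bounds are existence results for the average rate. Our algorithms define test channels, and their conversion to codes in Lemma 3.2 is not computationally efficient.

We have treated only the first level of the lexicographic order, and only memoryless sources. For cubes in dimensions other than two, our bounds differ by a factor $(\log w)^{1/3}$. We do not determine the leading constants in Theorems 5.1 and 6.1.
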